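\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{A short proof of the reversal of Fisher information in sampling from the Poisson--Dirichlet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsukuda and Mano showed that $s$ independent Ewens partitions of size $n$ carry more Fisher information about the parameter $\theta$ than one partition of size $ns$ when $\theta$ is small, and less when $\theta$ is large.
We prove each of their three theorems in a few lines and under weaker hypotheses.
The proofs use only two algebraic properties of the summand $j/(\theta+j)^2$ of the information.
We also show that, for $n,s\geq2$, the reversal occurs at exactly one value of $\theta$.

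\medskip
\noindent MSC-2020. primary: 62F10. secondary: 62D05, 92D10.\\
key words and phrases: Ewens sampling formula; Fisher information; Poisson--Dirichlet distribution; Sampling design.
\end{abstract}

\section{Introduction}

Suppose that $ns$ observations can be afforded, and that they may be collected in $s$ groups of $n$ or all in one group.
For independent observations from a fixed distribution the choice is immaterial, because every observation adds the same amount of Fisher information.
Matters change when each group is drawn from its own random distribution.
The information added by an observation then depends on how many observations precede it in its group.

A basic example is a population whose ranked frequencies have the Poisson--Dirichlet distribution with parameter $\theta>0$ \citep{K}.
This is a standard model of diversity in population genetics and Bayesian nonparametrics; see \cite{E} and \cite{C}.
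For this model, \cite{TM} discovered that neither design is always better.
Their Theorems 1 and 3 give conditions under which the $s$ small samples are more informative, and their Theorem 4 gives a condition under which the single large sample is.
We know of no proofs of these theorems other than the original ones.

In this paper we give simpler proofs of all three.
The main step is to cut the information in the large sample into $s$ blocks of $n$ terms, and to set the beginning of the first block against the end of each later block.
The remaining terms can then be compared one by one.
The theorems of \cite{TM} are restated and deduced in Subsection \ref{NAR}.

\section{Samples from Poisson--Dirichlet populations}

\subsection{The two designs}

Throughout, $\theta>0$ is real, and $n\geq1$ and $s\geq2$ are integers.
All populations are Poisson--Dirichlet with the same parameter $\theta$, and from each sample we record the partition of its size according to species.
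We keep the labels of \cite{TM}.
\begin{itemize}
\item \textbf{Sample (i)} consists of $n$ elements from each of $s$ independent populations.
\item \textbf{Sample (ii)} consists of $ns$ elements from one population.
\end{itemize}
The $s$ partitions in Sample (i) are independent.
Several samples from one realization of the population give dependent partitions; for that different setting, see \cite{ECLW} and \cite{BT}.

\subsection{The number of species}

Write $(\theta)_m=\theta(\theta+1)\cdots(\theta+m-1)$.
By the sampling formula of \cite{E}, the likelihood of a partition of size $m$ with $K$ species is proportional to $\theta^K/(\theta)_m$.
Consequently
\[
E[z^K]=\frac{(\theta z)_m}{(\theta)_m}=\prod_{j=0}^{m-1}\frac{j+\theta z}{j+\theta},
\]
so $K$ is distributed as a sum of independent Bernoulli variables with means $\theta/(\theta+j)$, $0\leq j<m$.
Its variance is therefore $\theta\ell_m(\theta)$, where
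\[
\ell_m(\theta)=\sum_{j=0}^{m-1}h(j),\qquad h(j)=\frac{j}{(\theta+j)^2}.
\]

\section{The Fisher information of the two designs}

The score of a partition of size $m$ is
\[
\frac{K}{\theta}-\sum_{j=0}^{m-1}\frac{1}{\theta+j}=\frac{K-E[K]}{\theta},
\]
which has variance $\ell_m(\theta)/\theta$.
Since information adds over independent samples, Samples (i) and (ii) have Fisher information
\[
\mathcal{I}_1=\frac{s\ell_n(\theta)}{\theta}
\qquad\text{and}\qquad
\mathcal{I}_2=\frac{\ell_{ns}(\theta)}{\theta}.
\]
It remains to compare $s\ell_n(\theta)$ with $\ell_{ns}(\theta)$.

\section{Comparing the two designs}

We need two properties of $h$:
\begin{gather}
h(j)<\frac{1}{j+2\theta}\quad\text{for } j\geq0, \label{up}\\
h(i)-h(j)\ \text{ has the sign of }\ ij-\theta^2\quad\text{for } 0\leq i<j. \label{sign}
\end{gather}
The first holds because $j(j+2\theta)<(\theta+j)^2$, and the second because $i(\theta+j)^2-j(\theta+i)^2=(j-i)(ij-\theta^2)$.

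Cut the list $h(0),\ldots,h(ns-1)$ into $s$ consecutive blocks of $n$ terms.
The first block has sum $\ell_n(\theta)$, and all the blocks together have sum $\ell_{ns}(\theta)$.
Hence $s\ell_n(\theta)>\ell_{ns}(\theta)$ if the first block has a larger sum than every later block, and $s\ell_n(\theta)<\ell_{ns}(\theta)$ if it has a smaller sum than every later block.

\subsection{Non-asymptotic results}\label{NAR}

We begin with a condition in favor of Sample (i) that does not involve $s$.

\begin{thm}\label{A}
If
\begin{equation}
n-1\geq\frac{(\theta+k)^2}{k} \label{condA}
\end{equation}
for some integer $k$ with $1\leq k\leq2\theta+1$, then $s\ell_n(\theta)>\ell_{ns}(\theta)$.
\end{thm}

\begin{proof}
By \eqref{condA}, $k<n$ and $kn>\theta^2$.
Fix a later block.
The first $k+1$ terms of the first block have mean
\[
\frac{1}{k+1}\sum_{i=0}^{k}\frac{i}{(\theta+i)^2}\geq\frac{k}{2(\theta+k)^2}\geq\frac{1}{2n-2}.
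\]
Each of the last $k+1$ terms $h(j)$ of the later block is less than $1/(2n-2)$ by \eqref{up}, since $j+2\theta\geq2n-k-1+2\theta\geq2n-2$.
This leaves $n-k-1$ terms in each block.
Every $h(i)$ left in the first block exceeds every $h(j)$ left in the later block by \eqref{sign}, since $ij>kn>\theta^2$.
So the first block has the larger sum.
\end{proof}

\begin{cor}[Theorem 1 of \citealp{TM}]\label{corA}
If either
\[
\theta\geq2\quad\text{and}\quad n>1+\frac{\lfloor\theta\rfloor-1+1/s}{\ell_{\lfloor\theta\rfloor}(\theta)},
\]
or
\[
\theta<2\quad\text{and}\quad n>1+(\theta+1)^2\left(1+\frac1s\right),
\]
then $s\ell_n(\theta)>\ell_{ns}(\theta)$.
\end{cor}

\begin{proof}
Under the first hypothesis, the mean of $h(1),\ldots,h(\lfloor\theta\rfloor-1)$ exceeds $1/(n-1)$.
Hence so does some $h(k)$ with $1\leq k<\theta$, which gives \eqref{condA}.
Under the second hypothesis, \eqref{condA} holds with $k=1$.
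\end{proof}

\begin{rem}\label{linear}
For $k=\lceil\theta\rceil$, the right-hand side of \eqref{condA} is $k+2\theta+\theta^2/k<4\theta+1$.
Thus $\mathcal{I}_1>\mathcal{I}_2$ whenever
\[
n\geq4\theta+2.
\]
In comparison, Corollary \ref{corA} requires $n$ to exceed about $5.18\,\theta$ for large $\theta$, because $\ell_{\lfloor\theta\rfloor}(\theta)\to\log2-1/2$.
For $\theta\leq1$, the choice $k=1$ shows that $n\geq5$ is enough, where Corollary 2 of \cite{TM} asks for $n\geq8$.
\end{rem}

The next condition favors Sample (i) when $s$ is large, even if $n$ is small.

\begin{thm}\label{B}
If $n\geq2$ and
\begin{equation}
s\geq(\theta+1)^2\log\left(1+\frac{ns}{2\theta}\right), \label{condB}
\end{equation}
then $s\ell_n(\theta)>\ell_{ns}(\theta)$.
\end{thm}

\begin{proof}
By $h(0)=0$, \eqref{up} and \eqref{condB},
\[
\ell_{ns}(\theta)<\int_0^{ns}\frac{dx}{x+2\theta}=\log\left(1+\frac{ns}{2\theta}\right)\leq s\,h(1)\leq s\ell_n(\theta). \qedhere
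\]
\end{proof}

Theorem 3 of \cite{TM} draws the same conclusion from $n\geq2$ and $1\leq\theta\leq\{s/\log(1+ns)\}^{1/2}-1$.
That hypothesis implies \eqref{condB}, since $ns/(2\theta)<ns$ for $\theta\geq1$.
So does the variant in their Remark 7, which has $ns/\theta$ in place of $ns$.

We now turn to the opposite inequality.

\begin{thm}\label{C}
If $\theta^2\geq(n-1)(ns-1)$, then $s\ell_n(\theta)<\ell_{ns}(\theta)$.
\end{thm}

\begin{proof}
For $0\leq i<n\leq j<ns$ we have $ij\leq\theta^2$, so $h(i)\leq h(j)$ by \eqref{sign}, strictly when $i=0$.
So the first block has a smaller sum than every later block.
\end{proof}

Theorem 4 of \cite{TM} is the same statement with the stronger hypothesis $\theta^2>(n-1)(ns+n-1)$.
All three of their theorems are now proved.

\begin{rem}
Several ingredients come from \cite{TM}.
The factorization behind \eqref{sign} appears, for $j-i=ns$, in their proof of Theorem 4.
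The comparison of $s\,h(1)$ with a logarithm is the idea of their Theorem 3.
Their proof of Theorem 1 also isolates an initial part of $\ell_n(\theta)$ and bounds late terms by reciprocals.

What differs here is the matching of $k+1$ terms against $k+1$ terms in Theorem \ref{A}.
It replaces their derivative calculation, their preliminary estimate of $\ell_{\lfloor\theta\rfloor}(\theta)$, their three-range decomposition depending on $s$, and their separate chains of estimates for $\theta\geq2$ and $\theta<2$.
In Theorem \ref{B}, the bound \eqref{up} replaces two inequalities that they quote from \cite{T}.
Theorem \ref{C} needs no recursion in $s$.
\end{rem}

The rest of this section is a supplement to the proofs above.
First, the familiar monotone likelihood ratio argument shows that there is only one reversal.

\begin{prop}\label{unique}
For $n\geq2$ there is a number $\theta^*=\theta^*(n,s)>0$ such that $\mathcal{I}_1-\mathcal{I}_2$ has the sign of $\theta^*-\theta$ for all $\theta>0$.
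\end{prop}

\begin{proof}
Write
\[
\frac{\ell_{ns}(\theta)}{\ell_n(\theta)}
=1+\sum_{j=n}^{ns-1}\left\{\sum_{i=1}^{n-1}\frac{i}{j}\left(\frac{\theta+j}{\theta+i}\right)^2\right\}^{-1}.
\]
For $i<j$, the fraction $(\theta+j)/(\theta+i)$ is strictly decreasing in $\theta$.
Hence the continuous function $\ell_{ns}(\theta)/\ell_n(\theta)$ is strictly increasing.
It exceeds $s$ for large $\theta$ by Theorem \ref{C}.
As $\theta\to0$, the sum of the first block tends to $\sum_{i=1}^{n-1}1/i\geq1$, while every later block has sum at most $\sum_{j=n}^{2n-1}1/j<1$.
So the function is less than $s$ for small $\theta$, and it crosses $s$ exactly once.
\end{proof}

\subsection{Asymptotic results}

Table 2 of \cite{TM} orders $\mathcal{I}_1$ and $\mathcal{I}_2$ in six limiting regimes.
Their regimes (I) and (VI) have $n\to\infty$ and $n/\theta\to\infty$, so eventually $\mathcal{I}_1>\mathcal{I}_2$ by Remark \ref{linear}.
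Their regimes (II), (IV) and (V) have $n^2s/\theta^2\to0$, so eventually $\mathcal{I}_1<\mathcal{I}_2$ by Theorem \ref{C}.
In regime (III), where $n$ is fixed and $s/\theta\to\infty$, the outcome depends on the position of $\theta$ relative to $\theta^*$, which we now locate.

\begin{prop}\label{asy}
As $s\to\infty$, uniformly in $n\geq2$,
\[
\theta^*(n,s)\sim\left\{\frac{n(n-1)s}{\log s}\right\}^{1/2}.
\]
\end{prop}

\begin{proof}
Fix $c>0$ and let $\theta$ be $c$ times the right-hand side.
All the limits below are uniform in $n$.
Since $n/\theta\to0$,
\[
s\ell_n(\theta)\sim\frac{sn(n-1)}{2\theta^2}=\frac{\log s}{2c^2}.
\]
Next, $h(j)=1/(\theta+j)-\theta/(\theta+j)^2$ and $\sum_{j\geq1}\theta/(\theta+j)^2<1$.
As $\theta\to\infty$, comparison with an integral gives
\[
\ell_{ns}(\theta)=\log\left(1+\frac{ns}{\theta}\right)+O(1)\sim\frac{\log s}{2}.
\]
Therefore $\mathcal{I}_1/\mathcal{I}_2\to c^{-2}$.
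By Proposition \ref{unique}, eventually $\theta<\theta^*$ if $c<1$, and $\theta>\theta^*$ if $c>1$.
\end{proof}

\begin{rem}
For fixed $n$, Proposition \ref{asy} gives $2/\{n(n-1)\}$ as the critical value of $\lim s/\{\theta^2\log(s/\theta)\}$.
The value $2/n^2$ stated in case (III)(c) of \cite{TM} comes from the approximation $\ell_n(\theta)\sim n^2/(2\theta^2)$, which requires $n\to\infty$.
\end{rem}

\section{Concluding remarks}

An observation with $j$ predecessors in its sample adds information $h(j)/\theta$.
By \eqref{sign}, an early position $i$ is worth more than a late position $j$ exactly when their geometric mean exceeds $\theta$.
Splitting a sample exchanges late positions for early ones.
When $\theta$ is large, every such exchange is a loss.
When $\theta$ is small relative to $n$, only the first few positions can lose, and the averaging in Theorem \ref{A} shows that the positions just after them make up the loss.

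\end{document}
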